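\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\textbf{Recovering piecewise linear paths from low-order signatures\\ via degeneration of iterated flows}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many steps of a time series can be recovered from its signature truncated at a fixed level. Am\'endola, Friz, and Sturmfels conjectured that, from level three onward, the answer is given by counting parameters. We prove their dimension conjecture for piecewise linear paths at level three in every dimension $d$, and at each higher level in all sufficiently large dimensions. In particular, three levels determine a generic path with $m$ steps up to finitely many choices if and only if $m\le(d+1)(2d+1)/6$. They determine it uniquely if $m\le d(2d-1)/6$, whereas the known guarantee was $m\le d$. At every level $k\ge3$ and for large $d$, we also prove uniqueness throughout the conjectured range, with the possible exception of the largest value of $m$.
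\end{abstract}

\section{Introduction}

The \emph{path recovery problem} asks whether a time series is determined by its signature features. One interpolates the series linearly, computes the iterated integrals of order at most $k$, and passes these numbers to a learning algorithm \cite{CK,KO}. Their number grows like $d^k$ for a series in $\R^d$, so in practice $k$ is small. We would like to know how long the series can be before the features lose information.

The full signature determines a path up to tree-like equivalence \cite{Chen,HL}, and Lyons and Xu \cite{LX} invert it for piecewise linear paths. For truncated signatures there is an obvious constraint. A path with $m$ steps has $md$ parameters, while the first $k$ levels contain only $\lambda\approx d^k/k$ algebraically independent coordinates. Am\'endola, Friz, and Sturmfels \cite[Conjectures 6.10 and 6.12]{AFS} conjectured that for $k\ge3$ this is the only constraint: the signatures of $m$-step paths form a variety of dimension $\min\{md,\lambda\}$, and a generic path is uniquely determined when $md<\lambda$. Pfeffer, Seigal, and Sturmfels \cite{PSS} singled out $k=3$ as the case of practical interest and proved uniqueness for $m\le d$. The conjectured range at that level is $m\lesssim d^2/3$. Recent work extends the framework to splines \cite{ALS} and provides software for individual instances \cite{RS}.

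Here we prove the dimension conjecture for piecewise linear paths when $k=3$, and for each $k\ge4$ when $d$ is large. For large $d$ we also prove uniqueness to within one step of the conjectured threshold. We view the signature as the endpoint of a composition of flows on a nilpotent group, and compute the rank of the endpoint map by cutting the path into three pieces:
\begin{enumerate}
\item The longest piece is confined to a hyperplane. Its variations inside the hyperplane are handled by induction on $d$. Its transverse variations give one scalar equation per step, and these equations cut any fixed algebraic cone almost properly.
\item The middle piece is generic. It is short enough that its variations can be shown to be independent directly.
\item The remaining piece is sent to infinity in a direction transverse to the hyperplane. Its limiting tangent spaces form a projective family that is large enough to absorb the rounding errors of the induction.
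\end{enumerate}
Specialization to a hyperplane is the Horace method of polynomial interpolation \cite{AH,BO}, and stratified counts of annihilating functionals are used by Debarre and Manivel \cite{DM}. The additional difficulty here is that the steps do not commute, so moving one of them moves the tangent spaces of all later ones.

Section~\ref{sec:model} describes the model and states the problem. The results and some examples are in Section~\ref{sec:main}, the proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists the cases that we do not cover.

\section{Model description and problem statement}\label{sec:model}

Let $V=\C^d$, let $\g=\g_1\oplus\dots\oplus\g_k$ be the free $k$-step nilpotent Lie algebra generated by $\g_1=V$, and let $G=\exp\g$, realized in the tensor algebra truncated at degree $k$. By Witt's formula \cite{Reut}, $\lambda=\lambda_d:=\dim\g$ is a polynomial in $d$ with leading term $d^k/k$ and no constant term. For $k=3$ it equals $d(d+1)(2d+1)/6$.

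A \emph{path} is a tuple of steps $\gamma=(v_1,\dots,v_m)\in V^m$. By Chen's formula, its signature truncated at level $k$ is
\[
\Phi(\gamma)=e^{v_1}\cdots e^{v_m}\in G .
\]
This is the point reached from the identity by flowing along the left-invariant vector fields $v_1,\dots,v_m$ in turn. These fields are bracket-generating, which gives the following classical fact.

\begin{theorem}[Chow \cite{Chow}; see also Sussmann \cite{Suss}]\label{thm:chow}
Every element of $G$ is a finite product of elements of $\exp V$.
\end{theorem}

Let $Y_m$ be the Zariski closure of $\Phi(V^m)$. These irreducible varieties increase with $m$, so $Y_m=G$ for large $m$. A property holds \emph{generically} if it holds on a nonempty Zariski open set. It then holds for almost every real path. We ask for the dimension of $Y_m$, and whether $m$-step paths are \emph{identifiable}, meaning that a generic $\gamma\in V^m$ is the only path in $V^m$ with its signature.

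The conjectures in \cite{AFS} are stated for the $k$th signature tensor alone, in projective space. This makes no difference. For a path with nonzero displacement, that tensor determines the lower levels up to rescaling the path by a $k$th root of unity \cite[Section 6]{AFS}. Hence their variety has dimension $\dim Y_m-1$, and identifiability in our sense gives rational identifiability in theirs.

\section{Main results and examples}\label{sec:main}

\begin{theorem}\label{thm:dim}
For each $k\ge3$ there is a $d_0(k)$ such that
\[
\dim Y_m=\min\{md,\lambda\}\qquad\text{for all }m\ge1\text{ and }d\ge d_0(k).
\]
For $k=3$ this holds in every dimension $d\ge2$.
\end{theorem}

\begin{theorem}\label{thm:id}
Paths with $m$ steps are identifiable in each of the following cases:
\begin{enumerate}
\item[(a)] $k=3$, $d\ge3$, and $m\le d(2d-1)/6$;
\item[(b)] $k\ge3$, $d$ is sufficiently large in terms of $k$, and $(m+1)d\le\lambda+1$.
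\end{enumerate}
\end{theorem}

Part (b) misses at most one value of $m$ in the conjectured range $md<\lambda$. It misses none if $d$ divides $\lambda$, which by Witt's formula happens whenever $d$ is coprime to $k!$.

\begin{example}
Take $k=3$ and $d=100$. A generic path is determined up to finitely many choices exactly when $m\le3383$, and it is determined uniquely when $m\le3316$. The result of \cite{PSS} covers $m\le100$.
\end{example}

\begin{example}
Suppose that the increments of a random time series have a joint density. Under Theorem~\ref{thm:id}, they are almost surely a rational function of the truncated signature. Replacing the increments by the signature therefore leaves the Bayes risk of every prediction problem unchanged. In the other direction, under Theorem~\ref{thm:dim} the real paths with $\lceil\lambda/d\rceil$ steps reach an open set $O$ of real signatures. Dilating the neighborhood $OO^{-1}$ of the identity shows that $2\lceil\lambda/d\rceil$ steps realize every real truncated signature.
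\end{example}

\begin{example}
The restriction $k\ge3$ is needed, since $\dim Y_m=md-\binom m2$ for $k=2$ and $m\le d$ \cite[Theorem 3.4]{AFS}. Uniqueness can also fail in the borderline case $md=\lambda$ \cite[Remark 6.13]{AFS}.
\end{example}

\section{Proofs of Theorems~\ref{thm:dim} and~\ref{thm:id}}\label{sec:proofs}

Fix $k\ge3$. Asymptotic notation refers to $d\to\infty$, and $s_+=\max\{s,0\}$. Put $f(z)=\int_0^1e^{tz}dt$ and $T_v=f(\ad v)V$. With $g_i=e^{v_1}\cdots e^{v_i}$, the image of the right-trivialized differential of $\Phi$ at $\gamma$ is
\[
W(\gamma)=\sum_{i=1}^m\Ad_{g_{i-1}}T_{v_i}.
\]
Thus $\dim Y_m$ is the generic dimension of $W(\gamma)$. To treat both theorems together, fix $\eps\in\{0,1\}$ and set
\[
E(\gamma)=W(\gamma)+\eps\Ad_{\Phi(\gamma)}V,\qquad \nu(m)=md+\eps(d-1).
\]
Since $\Ad_{\Phi(\gamma)}v_m\in W(\gamma)$, we have $\dim E(\gamma)\le\nu(m)$. If $\bar p$ denotes the path $p$ run backward, then concatenation gives
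\begin{equation}\label{eq:arms}
E(\bar p\,q)=\Ad_{\Phi(p)}^{-1}\big(W(p)+E(q)\big).
\end{equation}
Call $(d,\eps)$ \emph{exact} if generically $\codim E(\gamma)=(\lambda-\nu(m))_+$ for every $m\ge1$. Deleting the first step lowers $\dim E$ by an amount between $0$ and $d$. It therefore suffices to check those $m$ with $|\lambda-\nu(m)|<d$.

We begin with a variant of the rank-growth argument of geometric control \cite{Krener,Suss}.

\begin{lemma}\label{lem:growth}
Let $\bar G$ be the quotient of $G$ by a connected normal subgroup, and let $\bar Y_m$ be the closure of the image of $Y_m$. If $c=\dim\bar Y_{m+1}-\dim\bar Y_m$, then $\codim\bar Y_m\le\lambda_c$.
\end{lemma}
\begin{proof}
For a subspace $U\subseteq V$, let $Y(U)$ be the closure of $\bar Y_m\exp U$. It is irreducible. If its generic dimension is the same for $\dim U=i$ and $\dim U=i+1$, then $Y(U)=Y(U+\C v)$ for generic $U$ and $v$, and hence $Y(U)=\bar Y_{m+1}$. So the generic dimension increases strictly with $i$ until it reaches $\dim\bar Y_{m+1}$. Consequently $Y(U)=\bar Y_{m+1}$ for some $U$ with $\dim U\le c$.

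Multiplying on the left by $\exp V$, we see that $\bar Y_{i+1}$ is the closure of $\bar Y_i\exp U$ for all $i\ge m$. By Theorem~\ref{thm:chow}, the product of $\bar Y_m$ with the subgroup generated by $\exp U$ is dense in $\bar G$. That subgroup has dimension at most $\lambda_c$.
\end{proof}

Since $\lambda_0=0$ and $\lambda_1=1$, the lemma shows that $(2,0)$ is exact. It also shows that $\Delta/c+\lambda_c+1$ further steps lower the codimension by $\Delta$, or to zero, for any $1\le c\le d$. Letting $c$ grow slowly with $d$, we obtain, for fixed $t\ge1$:
\begin{equation}\label{eq:cheap}
\text{$o(d^t)$ further steps suffice to lower the codimension by $O(d^t)$, or to zero.}
\end{equation}

\subsection{Two dimension counts}

Write $V=H\oplus\C a$, where $a$ is the last coordinate vector and $H$ is spanned by the others. Decompose $\g=\h\oplus M\oplus I$ into the parts of degree $0$, $1$, and at least $2$ in $a$. Then $\h$ is the free nilpotent Lie algebra on $H$, and we write $\lambda',\nu',E'$ for the objects attached to it. For $\mu\ge1$, let $r(\mu)$ be the generic codimension of $E'(q)$ in $\h$, where $q\in H^\mu$, and let
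\[
e(\mu)=\nu'(\mu)-\lambda'+r(\mu)
\]
be the amount by which $\dim E'(q)$ falls short of $\nu'(\mu)$.

For $\xi\in\g^*$, define
\[
\phi_\xi(g)=\xi(\Ad_ga)\quad(g\in\exp\h),\qquad F_\xi(v)=\xi(\ad_v^{k-1}a)\quad(v\in H).
\]
If $\eps=0$, call $\xi$ \emph{regular} when $\phi_\xi$ does not vanish identically on $\exp H$. If $\eps=1$, call it regular when the form $F_\xi$ is irreducible. We count the zero form as reducible. In both cases, irreducibility of $F_\xi$ implies regularity.

\begin{proposition}\label{prop:horace}
Let $p\in V^j$ satisfy $\dim(\h+W(p))=\lambda'+jd$, and put $A_p=(\h+W(p))^\perp$. Let $C\subseteq\g^*$ be a closed cone and let $C_p=\{\xi\in A_p:\xi\circ\Ad_{\Phi(p)}\in C\}$. Suppose that
\begin{itemize}
\item no nonzero element of $C_p$ vanishes on $M$;
\item $C_p$ has codimension at least $c$ in $A_p$;
\item its nonzero irregular elements, if any, have codimension at least $c+k-2+\eps$ in $A_p$.
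\end{itemize}
Then, for $\mu\ge2$ and generic $\gamma\in V^{j+\mu}$,
\begin{equation}\label{eq:horace}
\dim\big(C\cap E(\gamma)^\perp\big)\le\max\big\{\lambda-\nu(j+\mu)+e(\mu)-c,\ r(\mu)\big\}.
\end{equation}
\end{proposition}
\begin{proof}
The left side is upper semicontinuous in $\gamma$, as one sees by projectivizing $C$. We may therefore take $\gamma=\bar p\,q$ with $q\in H^\mu$ generic, and transport all functionals by \eqref{eq:arms}.

Let $0\ne\xi\in C_p$. By Lemma~\ref{lem:scalar} below, the paths $q\in H^\mu$ with $\xi\perp E(q)$ have codimension at least $\mu+\eps$ if $\xi$ is regular, and at least $\mu-k+2$ in any case. Counting pairs $(\xi,q)$ gives, for generic $q$,
\[
\dim\big(C_p\cap E(q)^\perp\big)\le(\lambda-\lambda'-jd-c-\mu-\eps)_+ .
\]
Every functional in $(W(p)+E(q))^\perp$ vanishes on $E'(q)$. Those that vanish on all of $\h$ thus form a subspace of codimension at most $r(\mu)$. Intersecting a closed cone with this subspace lowers its dimension by at most $r(\mu)$. Add $r(\mu)$ to the last display and use $\nu(j+\mu)=jd+\nu'(\mu)+\mu+\eps$.
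\end{proof}

The second count uses limits of tangent spaces. For $u,w\in H$, put
\[
u^{(i)}=\frac{\ad_a^iu}{i!},\qquad
\beta(w,u)=\sum_{i=0}^{k-2}\frac{[w^{(i)},u^{(k-2-i)}]}{i+1},\qquad
P_0=\C a\oplus H^{(k-1)}.
\]
For independent vectors $w_1,\dots,w_n\in H$ with span $Z$, define
\begin{equation}\label{eq:P}
P=P_0+\beta(Z\otimes H)+
\begin{cases}
Z^{(1)},&k=3,\\
\spn\big\{w_n^{(k-2)},\ [w_{i+1},w_i^{(k-2)}]:1\le i<n\big\},&k\ge4.
\end{cases}
\end{equation}
For $n=0$ this means $P=P_0$. Lemma~\ref{lem:limit} shows that $\beta$ is injective on $H\otimes H$, that $\dim P=(n+1)d$, and that $P$ is a limit of spaces $W(\gamma)$ with $\gamma\in V^{n+1}$. If $k=3$, then $P=P(Z)$ depends only on $Z$, it contains $I=H^{(2)}$, and $P(H)=M\oplus I$.

Fix $n$ and a subspace $K\subseteq H$ of dimension at least $n$. Let $L=P(K)$ if $k=3$, and $L=\C a\oplus I$ if $k\ge4$. Let $\cP$ be the closure, in a product of Grassmannians, of the set of pairs $(Z,P)$ obtained from $w_1,\dots,w_n\in K$. It is irreducible, and its members satisfy $\beta(Z\otimes H)\subseteq P\subseteq L$. For $0\le i\le\dim\cP$, let $C_i$ be the set of $\xi\in\g^*$ for which $\{(Z,P)\in\cP:\xi\perp P\}$ is nonempty of codimension at most $i$. This is a closed cone, and membership in it depends only on $\xi|_L$.

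\begin{proposition}\label{prop:absorb}
\begin{enumerate}
\item[(a)] $\codim C_i\ge(n+1)d-i$.
\item[(b)] If $\xi\in C_i$ and $\xi\circ\beta$ has rank $\rho$ on $K\times H$, then $n\rho\le i$.
\item[(c)] Suppose that some $\gamma\in V^\ell$ satisfies $\dim(C_i\cap E(\gamma)^\perp)\le t+i$ for all $i$. Then $\codim E\le t$ for a generic path with $\ell+n+1$ steps.
\end{enumerate}
\end{proposition}
\begin{proof}
The triples $(Z,P,\xi)$ with $\xi\perp P$ form a vector bundle over $\cP$ of corank $(n+1)d$. Projecting to $\xi$ gives (a).

The map from $\cP$ to the Grassmannian of $n$-planes in $K$ is $GL(K)$-equivariant, so its fibers have equal dimension. If $\xi\perp P$, then $Z$ lies in the left kernel of $\xi\circ\beta$. This condition has codimension at least $n\rho$, which gives (b).

For (c), the triples with $\xi\in E(\gamma)^\perp$ have dimension at most $\dim\cP+t$. Hence $\codim(E(\gamma)+P)\le t$ for generic $P$. Approximate $P$ by a space $W(\gamma_1)$ and apply \eqref{eq:arms} to $\bar\gamma_1\gamma$.
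\end{proof}

\subsection{Level three}

Let $k=3$ and $\eps=0$. We prove exactness by induction on $d$. The case $d=2$ is known, so let $d\ge3$. Take $m$ such that $s=\lambda-md$ satisfies $|s|<d$. Put
\[
\mu=\lfloor\lambda'/(d-1)\rfloor=\lfloor d(2d-1)/6\rfloor\ge d-1,\qquad r=\lambda'-\mu(d-1).
\]
By induction, $r(\mu)=r$ and $e(\mu)=r(\mu+1)=0$. Checking $d$ modulo $6$ gives $r\le2(d-1)/3$. Set
\[
n=m-\mu-2=\frac{4d-11}{6}-\frac sd+\frac r{d-1}.
\]
Then $-1<n<d-1$ and $n-r\ge-\frac12-\frac sd$. Since $n,r,s$ are integers,
\begin{equation}\label{eq:n}
0\le n\le d-2,\qquad r\le n+s_+ .
\end{equation}
Let $K$ be a hyperplane in $H$, so that $\dim L=d^2-d$, while $\lambda-\lambda'=d^2$. Let $\gamma$ be generic with $\mu+1$ steps. Note that $\ad_v^2a=-2\beta(v,v)$ and $M=\C a\oplus H^{(1)}\oplus\beta(H\otimes H)$. An irregular functional that vanishes on $\h+I$ is therefore determined by $\xi\circ\beta$, and this form is alternating. We apply Proposition~\ref{prop:horace} twice.

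First take $j=0$, $C=L^\perp$, and $\mu+1$ steps in $H$. The space $C_p=(\h+L)^\perp$ has dimension $d$, and its elements vanish on $I$. It has no nonzero irregular element, because an alternating form whose kernel contains the hyperplane $K$ is zero. The right side of \eqref{eq:horace} is $(d-\mu-1)_+=0$, so
\begin{equation}\label{eq:Lspan}
L^\perp\cap E(\gamma)^\perp=0 .
\end{equation}
If $n=d-2$, then $P=L$ is the only member of $\cP$, and Proposition~\ref{prop:absorb}(c) finishes the proof. Assume $n<d-2$. A functional that is nonzero on $L$ annihilates $P(Z)$ only if $Z$ lies in a fixed hyperplane of $K$, which is a condition of codimension $n$. By \eqref{eq:Lspan}, $C_i\cap E(\gamma)^\perp=0$ for $i<n$.

Next take $j=1$, $C=C_i$, and $\mu$ steps in $H$. By Lemma~\ref{lem:limit}, $P(H)=M\oplus I$ is a limit of spaces $T_v+e^{\ad v}L$. Hence $\g=\h\oplus W(p)\oplus\Ad_{\Phi(p)}L$ for generic $p=(v)$, which identifies $A_p$ with $L^*$. The elements of $C_p$ vanish on $\h+I$, so the first two hypotheses of Proposition~\ref{prop:horace} hold with $c=(n+1)d-i$.

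For the third hypothesis, consider the irreducible bundle of triples $(Z,P,\xi)$ with $\xi\in L^*$ and $\xi\perp P$. The spaces $P$ intersect in $P_0$, so the functionals that occur span a space of dimension $d(d-2)$. The irregular ones lie in a subspace of dimension at most $\binom{d-1}2<d(d-2)$. They thus form a proper closed subset of the bundle, and for them the count in Proposition~\ref{prop:absorb}(a) improves by one, as required.

Now \eqref{eq:horace} and \eqref{eq:n} give, for $i\ge n$,
\[
\dim(C_i\cap E(\gamma)^\perp)\le\max\{s+i,r\}\le s_++i .
\]
Proposition~\ref{prop:absorb}(c) gives $\codim Y_m\le s_+$. This proves Theorem~\ref{thm:dim} for $k=3$.

\subsection{Large dimension}

The rest of Theorem~\ref{thm:dim} is the case $\eps=0$ of the following statement.

\begin{proposition}\label{prop:large}
For each $k\ge3$ and $\eps\in\{0,1\}$, the pair $(d,\eps)$ is exact for all large $d$.
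\end{proposition}
\begin{proof}
We use induction on $k$, which enters only through Lemma~\ref{lem:middle}. Take $n=\lfloor d/8\rfloor$ and $\dim K=\lfloor d/4\rfloor$. Choose $U\subseteq H$ with $U\cap K=0$, of the least dimension for which
\[
N=\spn\{\ad_u^{k-1}a:u\in U\}\cong\mathrm{Sym}^{k-1}U
\]
has dimension at least $4d$. Then $\dim N=(4+o(1))d$, while the reducible forms of degree $k-1$ on $U$ have dimension $O((\dim U)^{k-2})=o(d)$.

Lemma~\ref{lem:middle} says that, for generic $p\in V^j$ with
\begin{equation}\label{eq:range}
\tfrac12d^{k-2}\le j\le\big(1-\tfrac{9}{10k}\big)d^{k-2},
\end{equation}
the space $A_p$ has the expected dimension, surjects onto $(\Ad_{\Phi(p)}L)^*\oplus N^*$, and injects into $M^*$. Requiring $F_\xi$ to be reducible thus costs codimension at least $3d$ in $A_p$, in addition to any conditions imposed through $L$. Consequently \eqref{eq:horace} holds for every closed cone $C$ that depends only on $\xi|_L$, with $c=\codim C$, whenever $j$ satisfies \eqref{eq:range}.

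Let $m_d$ be the largest length at which generically $\dim E=\nu$, and put $x_d=(\lambda-\nu(m_d))/d\ge0$. We have $m_d\ge2$: the limit $P$ with $n=1$ meets $V$ only in $\C a$, and we may reverse the path. Write $x=x_{d-1}$ and $\mu=m_{d-1}$, so that $e(\mu)=0$ and $r(\mu)=(d-1)x$. We claim that for large $d$, with $s=\lambda-\nu(m)$,
\begin{equation}\label{eq:step}
x-2\le s/d\le x+1\quad\Longrightarrow\quad\codim E=s_+\ \text{ for generic $m$-step paths}.
\end{equation}

Let $\gamma$ be generic with $\ell=m-n-1$ steps. Uniformly in $x$,
\[
m-\mu=\frac{\lambda}{d}-\frac{\lambda'}{d-1}+O(1)=\Big(1-\frac1k+o(1)\Big)d^{k-2}.
\]
Hence $j=\ell-\mu$ satisfies \eqref{eq:range}, and it still does after a change of $o(d)$. (For $k=3$ it is $(\frac{13}{24}+o(1))d$.) For $i\ge2d$, the bound \eqref{eq:horace} and Proposition~\ref{prop:absorb}(a) give
\[
\dim(C_i\cap E(\gamma)^\perp)\le\max\{s+i,(d-1)x\}=s+i .
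\]

For $i<2d$, Proposition~\ref{prop:absorb}(b) places $C_i$ in the cone where $\xi\circ\beta$ has rank at most $17$. That cone has codimension $(\frac14-o(1))d^2$. By \eqref{eq:cheap}, applied in $H$, there is a $\tilde\mu=\mu+o(d)$ with $\tilde\mu\ge\mu$ and
\[
r(\tilde\mu)\le(r(\mu)-2d)_+\le s_+,\qquad e(\tilde\mu)\le(\tilde\mu-\mu)d=o(d^2).
\]
Apply \eqref{eq:horace} to that cone with $\tilde\mu$ steps in $H$. Since $\lambda-\nu(\ell)=s+(n+1)d$, we get
\[
\dim(C_i\cap E(\gamma)^\perp)\le\max\big\{s+\big(\tfrac18-\tfrac14+o(1)\big)d^2,\ s_+\big\}=s_+ .
\]
Proposition~\ref{prop:absorb}(c) now proves \eqref{eq:step}.

The possible values of $s/d$ are spaced one apart. So \eqref{eq:step} gives $x_d<x_{d-1}-1$ if $x_{d-1}\ge2$, and $x_d<1$ otherwise. It follows that $x_d<1$ for all large $d$. From then on, \eqref{eq:step} covers every $m$ with $|s|<d$.
\end{proof}

\subsection{Uniqueness}

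In this subsection, generic tuples have coordinates that are algebraically independent over $\Q$. For secant varieties, an analogous passage from dimension to uniqueness is made by other means in \cite{MM}.

\begin{proof}[Proof of Theorem~\ref{thm:id}(a)]
Write a path as a $d\times m$ matrix with rows $x_1,\dots,x_d$. Its third signature has entries $\Theta(x_i,x_j,x_l)$ for a fixed trilinear form $\Theta$ on $\C^m$. The coefficient $\Theta_{ijj}$ equals $\frac12$, $\frac16$, or $0$ according as $i<j$, $i=j$, or $i>j$. Hence $\Theta(x,\cdot,\cdot)=0$ forces $x=0$. By \cite[Theorem 6.2]{PSS}, the only invertible matrices preserving $\Theta$ are the scalars $\eta$ with $\eta^3=1$.

Let $(x_i)$ be generic, and let $(y_i)$ have the same signature. Delete row $i$ from both. By Theorem~\ref{thm:dim} in dimension $d-1$, the remaining $y_j$ are algebraic over the remaining $x_j$. Thus the $y_j$ are locally analytic functions of $(x_i)$, and $y_j$ depends only on $x_j$. After a rational change of basis in $V$, the same argument shows that $y_1+y_j$ depends only on $x_1+x_j$.

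Differentiating gives $Dy_1(x_1)=Dy_j(x_j)$, so $y_j=Ax_j+c_j$ with $A$ and $c_j$ constant. The cubic terms of the identity $\Theta(y_1,y_2,y_3)=\Theta(x_1,x_2,x_3)$ show that $A$ preserves $\Theta$, and in particular is invertible. So $A$ is a scalar, and the first signature makes it the identity. For distinct $i,j,l$, the quadratic terms of $\Theta(y_i,y_j,y_l)=\Theta(x_i,x_j,x_l)$ then give $\Theta(c_i,\cdot,\cdot)=0$. Hence $c_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(b)]
Take $\eps=1$, so that the hypothesis reads $\nu(m)\le\lambda$. Suppose that $m$ is the least length at which the claim fails. Then $m\ge2$. Let $\Phi(v)=\Phi(w)$ with $v$ generic and $w\ne v$. Since $\dim Y_m=md$, the path $w$ is also generic, and $W(v)=W(w)$ because both describe the tangent space of $Y_m$. Exactness of $(d,1)$ says that $W(v)\cap\Ad_{\Phi(v)}V$ is a line. Hence $w_m$ is parallel to $v_m$. By minimality, $b=v_m-w_m\ne0$.

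Put $v'=(v_1,\dots,v_{m-1})$. The tuple $(v',b)$ has transcendence degree at least $md-1$, and $\Phi(v',b)\in Y_{m-1}$. It is therefore a generic point of a hypersurface of $V^m$ that maps into $Y_{m-1}$. This gives $\dim W(v',b)\le(m-1)d+1$. As $b$ is not parallel to $v_{m-1}$, exactness implies
\[
W(v',b)=W(v')+\C\Ad_{\Phi(v')}b\subseteq E(v').
\]
Since $b$ has transcendence degree $d-1$ over $\Q(v')$, the inclusion holds for all $b$ in an irreducible hypersurface $\{Q=0\}\subset V$.

For $\xi\in E(v')^\perp$, the $V^*$-valued polynomial $b\mapsto\xi\circ\Ad_{\Phi(v')}f(\ad b)$ is thus divisible by $Q$. Its part of degree $k-1$ is $\xi\circ\ad_b^{k-1}/k!$. This part is either zero, or the leading form of $Q$ times a $V^*$-valued form $\alpha(b)$. In the second case $\langle\alpha(b),b\rangle=0$, so $\alpha$ is not constant. In both cases $F_\xi$ is reducible.

Let $C$ be the closed, $\Ad$-invariant cone of all $\xi$ with $F_\xi$ reducible. We have shown that $E(\gamma)^\perp\subseteq C$ for generic $\gamma$ of length $m-1$, and hence for any length $\ell\ge m-1$. Choose such an $\ell$ with $d\le\lambda-\nu(\ell)<2d$. Let $\mu$ be least with $r(\mu)=0$. Then $e(\mu)<d$ by Proposition~\ref{prop:large}, and $j=\ell-\mu$ satisfies \eqref{eq:range}. The cone $C_p$ has codimension at least $3d$ in $A_p$, so Proposition~\ref{prop:horace} applies with $c=3d-k+1$. It gives $d\le\dim E(\gamma)^\perp\le k-1$, which is false for large $d$.
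\end{proof}

\subsection{Lemmas on tangent spaces of iterated flows}

We use two instances of Lazard elimination \cite{Reut}. First, letting words act by iterated brackets, $x\mapsto x\cdot a$ is an isomorphism from the truncated tensor algebra $T^{\le k-1}(H)$ onto $M$. Thus $\phi_\xi$ extends to a linear function on $T^{\le k-1}(H)$. Second, up to truncation, the elements $u^{(i)}$, with $u$ in a basis of $H$, freely generate a Lie subalgebra. Put $D=\dim H$.

\begin{lemma}\label{lem:scalar}
Let $\xi$ vanish on $\h$ but not on $M$, and let $\mu\ge2$. The set of $q\in H^\mu$ with $\xi\perp E(q)$ has codimension at least $\mu-k+2$. If $\xi$ is regular, it has codimension at least $\mu+\eps$.
\end{lemma}
\begin{proof}
Write $\phi=\phi_\xi$, $X=\exp H$, and $z_g(v)=\int_0^1\phi(ge^{tv})dt$. The conditions on $q$ are $z_{g_{i-1}}(v_i)=0$ for all $i$, together with $\phi(g_\mu)=0$ if $\eps=1$. The degree-$i$ part of $v\mapsto\phi(ge^v)$ is $i+1$ times that of $z_g$.

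Let $\delta(g)$ be the largest $i\ge1$ such that $\phi$ vanishes on $gX^i$, or $0$ if there is none. Products of $k-1$ exponentials span $T^{\le k-1}(H)$, so $\delta\le k-2$. Since $gX^{i-1}\subseteq ge^vX^i$, we have $\delta(ge^v)\le\delta(g)+1$.

Equality here has codimension at least two in $v$. Indeed, suppose that $\phi$ vanishes on $ge^vX^i$, with $i\ge1$, for all $v$ in an irreducible hypersurface $\Gamma$. If $\Gamma$ is a cone, it contains $0$. If not, $\C\Gamma$ is dense, and $ge^{tv}X^{i-1}\subseteq ge^vX^i$. Either way $\delta(g)\ge i$.

Next, the steps with $z_g(v)=0$ and $\delta(ge^v)\ge\delta(g)$ have codimension at least one. For $\delta(g)=0$ this holds because $z_g\ne0$, and otherwise it follows from the maximality of $\delta(g)$. So an admissible step from $g$ to $g'$ has codimension at least $1+\delta(g')-\delta(g)$. Summing along the path gives total codimension at least $\mu-\delta(1)$. This proves the first assertion, and the second for $\eps=0$.

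Now let $\eps=1$ and let $F_\xi$ be irreducible. The leading form of each $z_g$ is a multiple of $F_\xi$, so $z_g$ is irreducible. Let $\Gamma_g$ be its zero set. The polynomial $\phi(ge^v)$ vanishes on $\Gamma_g$ only if it is proportional to $z_g$, that is, homogeneous. Call such a $g$ \emph{conical}. The last condition $\phi(g_\mu)=0$ costs one more dimension unless $g_{\mu-1}$ is conical. It thus suffices to show that $ge^v$ cannot be conical for all $v\in\Gamma_g$.

If it were, then $\phi(ge^v)=0$ on $\Gamma_g$, so $g$ would be conical as well. The part of degree $k-2$ in $w$ of $\phi(ge^ve^w)$ would then give $\phi(vw^{k-2})=0$ for all $v\in\Gamma_g$ and $w\in H$. The irreducible hypersurface $\Gamma_g$ has degree at least two, so it spans $H$. Taking $v=w$ gives $F_\xi=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:limit}
The map $\beta:H\otimes H\to\g$ is injective, and the space $P$ in \eqref{eq:P} has dimension $(n+1)d$. The space $P_0$ is a limit of spaces $T_v$. If $P^-$ corresponds to $w_1,\dots,w_{n-1}$, then $P$ is a limit of spaces $T_v+e^{\ad v}P^-$. Consequently, $P$ is a limit of spaces $W(\gamma)$ with $\gamma\in V^{n+1}$.
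\end{lemma}
\begin{proof}
Extend $(w_i)$ to a basis of $H$ and use the resulting multigrading. For distinct basis vectors $w,y$, the brackets $[w^{(i)},y^{(k-2-i)}]$, $0\le i\le k-2$, are independent. In terms of them, $\beta(w,y)$, $-\beta(y,w)$, and $[w,y^{(k-2)}]$ have coordinates
\[
\Big(\frac1{i+1}\Big)_i,\qquad\Big(\frac1{k-1-i}\Big)_i,\qquad(1,0,\dots,0).
\]
The first two are independent. If $k\ge4$, they remain so in the coordinates $i=1,2$, and all three are independent. Also $\beta(w,w)\ne0$, since its coefficient on $[w,w^{(k-2)}]$ is $1-\frac1{k-1}$. This proves the first two claims. Letting $\tau\to\infty$ in $T_{\tau a}$ gives $P_0$.

Write $P^-=P_0\oplus S$, where $S$ consists of the last two summands of \eqref{eq:P}. Put $w=w_n$ and $v=\tau a+\theta w$ with $\theta\ne0$. For $u\in H$, Duhamel's formula gives
\[
e^{t\ad v}u=(t\tau)^{k-1}u^{(k-1)}+\tau^{k-2}\big(t^{k-2}u^{(k-2)}+t^{k-1}\theta\beta(w,u)\big)+O(\tau^{k-3}).
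\]
The space $T_v+e^{\ad v}P^-$ contains $H^{(k-1)}$, $v$, $f(\ad v)H$, $e^{\ad v}S$, and $\theta e^{\ad v}w=v-\tau e^{\ad v}a$. Reduce modulo $H^{(k-1)}$, rescale, and let $\tau\to\infty$. We obtain $P_0$ together with the vectors
\[
ku^{(k-2)}+(k-1)\theta\beta(w,u),\qquad w^{(k-2)}+\theta\beta(w,w),\qquad z+\theta[w,z],
\]
where $u\in H$ and $z\in S$. Their span contains $w^{(k-2)}$ and $S\cap\g_k$.

If $k\ge4$, letting $\theta\to\infty$ produces the remaining generators of $P$. If $k=3$ and $y\in\spn\{w_1,\dots,w_{n-1}\}$, the identity $3[w,y^{(1)}]=4\beta(w,y)+2\beta(y,w)$ gives
\[
3\big(y^{(1)}+\theta[w,y^{(1)}]\big)-2\big(3y^{(1)}+2\theta\beta(w,y)\big)-2\theta\beta(y,w)=-3y^{(1)}.
\]
So the span contains $Z^{(1)}$, and letting $\theta\to\infty$ again produces all of $P$. The spaces involved have dimension at most $(n+1)d=\dim P$, so the limit equals $P$.
\end{proof}

For a path $(w_1,\dots,w_n)$ in $H$, put $S_i=e^{w_1}\cdots e^{w_i}\in T^{\le t}(H)$ and
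\[
J_i=S_i\cdot\spn\{e^{-w_i},\ \partial_uf(-w_i):u\in H\},
\]
where $\partial_uf(x)$ is the derivative of $f$ at $x$ in the direction $u$. Call the path \emph{independent modulo} a subspace $N\subseteq H^{\otimes t}$ if $\sum_iJ_i$ has dimension $n(D+1)$ modulo $N$. When $N=0$ we simply say independent.

\begin{lemma}\label{lem:jets}
For $t=2$, a path with linearly independent steps is independent. For fixed $t\ge3$ and $\dim N=O(D)$, a generic path with $(1-o(1))D^{t-1}$ steps is independent modulo $N$.
\end{lemma}
\begin{proof}
Let $t=2$. Expanding $2S_i\partial_uf(-w_i)$, we see that it suffices to rule out nontrivial relations
\[
\sum_{i=0}^nc_iS_i+\sum_{i=1}^n\Big(u_i+\sum_{l<i}w_lu_i+\frac{2w_iu_i-u_iw_i}{3}\Big)=0 .
\]
Extend $(w_i)$ to a basis. The words that begin with a new basis vector show that $u_i=\sum_{l\le n}u_{il}w_l$. Put $\sigma_l=c_n+\sum_{i>l}u_{in}$. The word $w_nw_n$ gives $\sigma_{n-1}=-c_n/2$. For $l<n$, the words $w_nw_l$ and $w_lw_n$ give $u_{nl}=u_{ln}/2$ and $u_{ln}=-2\sigma_l$, so $\sigma_{l-1}=-\sigma_l$. The word $w_n$ gives $\sigma_0=0$. Hence $c_n$ and all $u_{ln},u_{nl}$ vanish, and we conclude by induction on $n$.

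Now let $t=j+1\ge3$ and argue by induction on $t$. Let $e_1,\dots,e_D$ be a basis of $H$, and put $e_0=e_{D+1}=0$. For $0\le b\le D$, choose a generic path $\gamma_b$ with $(1-o(1))D^{j-1}$ steps that is independent at level $j$ even after projection along $\spn\{e_b,e_{b+1}\}$. If $j=2$, use $D-2\lceil\sqrt D\rceil-2$ steps. The squares $e_c^2$, $c\notin\{b,b+1\}$, then remain independent after a further projection along these steps, since they become squares of generic vectors in dimension at least $2\sqrt D$.

Consider the path $(\eta\gamma_0,e_1,\eta\gamma_1,\dots,e_D,\eta\gamma_D)$, and put $g_b=e^{e_1}\cdots e^{e_b}$. As $\eta\to0$, the space contributed by $\eta\gamma_b$ tends to $g_bU_b$. Here $U_b\subseteq T^{\le j}(H)$ is the graded space of lowest-degree terms of the span of the $J_i$ of $\gamma_b$. Its degree-$j$ part lies in that span, computed at level $j$. This part therefore meets the two-sided ideal $(e_b,e_{b+1})$ trivially. If $j=2$, it lies in the ideal generated by the steps of $\gamma_b$.

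We claim that the space of relations
\[
\sum_{b=0}^Dg_b(p_b+q_b)=0,\qquad p_b\in U_b,\quad q_0=0,\quad q_b=\kappa_be^{-e_b}+\partial_{u_b}f(-e_b),
\]
has dimension $O(D^{j-1})$. The partial sums $R_b=g_b^{-1}\sum_{c\le b}g_c(p_c+q_c)$ satisfy
\[
R_b=e^{-e_b}R_{b-1}+p_b+q_b,\qquad R_{-1}=R_D=0 .
\]
Impose the following $O(D^{j-1})$ linear conditions. Each $R_b$ vanishes in degrees at most $j-2$. If $j\ge3$, then $\kappa_b=u_b=0$. If $j=2$, then $\kappa_b=u_{bb}=0$, where $u_c=\sum_bu_{cb}e_b$. We show that the relation is then trivial.

Let $x_b$ and $y_b$ be the parts of $R_b$ of degrees $j-1$ and $j$, and let a superscript $[i]$ denote the part of degree $i$. Summing the recursion in degree $j+1$, and reading it in degree $j$, gives
\begin{equation}\label{eq:rec}
\sum_{b=1}^D\Big(-e_by_{b-1}+\tfrac12e_b^2x_{b-1}+q_b^{[j+1]}\Big)=0,\qquad
p_b^{[j]}=y_b-y_{b-1}+e_bx_{b-1}-q_b^{[j]} .
\end{equation}

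Suppose that $j=2$. Then $24q_b^{[3]}=u_be_b^2+e_bu_be_b+e_b^2u_b$ and $q_b^{[2]}\in(e_b)$. Sorting the first equation by first letter gives $24y_{b-1}\equiv\sum_cu_{cb}e_c^2$ modulo $(e_b)$. With $u_{c0}=u_{c,D+1}=0$, it follows that
\[
24p_b^{[2]}\equiv\sum_c(u_{c,b+1}-u_{cb})e_c^2\quad\text{modulo }(e_b,e_{b+1}).
\]
By the choice of $\gamma_b$, we get $u_{c,b+1}=u_{cb}$ for $c\notin\{b,b+1\}$. Working inward from $b=0$ and $b=D$ gives $u_{cb}=0$ for $b\ne c$.

Thus $\kappa_b=u_b=0$ for every $j\ge2$. Now \eqref{eq:rec} gives $y_{b-1}=\frac12e_bx_{b-1}$ and $2p_b^{[j]}=e_{b+1}x_b+e_bx_{b-1}$. The last expression lies in $(e_b,e_{b+1})$, so it vanishes. Hence all $x_b$ and $y_b$ vanish, and so do all $p_b$. This proves the claim.

By semicontinuity, a generic path of the same length $(1-o(1))D^j$ has $O(D^{j-1})$ independent relations modulo $N$. Suppose that a relation first appears at length $n_0$. It involves the last step. Left multiplication by a signature fixes $N$, so every later window of $n_0$ consecutive steps carries a relation involving its own last step. These relations are independent. Hence $n_0\ge(1-o(1))D^j$.
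\end{proof}

\begin{lemma}\label{lem:middle}
Let $K,U,N$ be as in Proposition~\ref{prop:large}. If $k\ge4$, assume that proposition at level $k-1$. For large $d$, $j$ as in \eqref{eq:range}, and generic $p\in V^j$:
\begin{enumerate}
\item[(a)] $\dim W(p)=jd$, and the sum $\h+W(p)+\Ad_{\Phi(p)}L+N$ is direct;
\item[(b)] $\h+W(p)+M=\g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=3$. Since $j+\dim K+\dim U\le(0.95+o(1))d$, there is a subspace $Z\supseteq K$ of $H$ with $\dim Z=\dim K+j$ and $Z\cap U=0$. By Lemma~\ref{lem:limit}, $P(Z)$ is a limit of spaces $W(p)+\Ad_{\Phi(p)}L$. As $N\subseteq\beta(U\otimes H)$, the sum $\h+P(Z)+N$ is direct, which gives (a). Part (b) holds because $\h+P_0+M=\g$ and $P_0$ is a limit of spaces $T_v$.

Let $k\ge4$, so that $\Ad_{\Phi(p)}L=\C\Ad_{\Phi(p)}a\oplus I$. For (a) it suffices to prove independence of the components in $M\cong T^{\le k-1}(H)$. Write the steps of $p$ as $w_i+h_ia$ with $w_i\in H$. The variation of step $i$ in the direction $a$ has component $S_{i-1}f(w_i)=S_if(-w_i)$. The variation in a direction $u\in H$ has a component that is linear in $h_1,\dots,h_i$. By Duhamel's formula, its coefficient of $h_i$ is
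\[
-S_{i-1}\int_0^1\!\!\int_0^te^{tw_i}\,u\,e^{(s-t)w_i}\,ds\,dt=-S_i\,\partial_uf(-w_i).
\]
Divide by $h_i$ and let all ratios $h_i/h_{i+1}$ tend to zero. Since $e^x=f(x)+\partial_xf(x)$, the limiting vectors from step $i$ span $J_i$. The component of $\Ad_{\Phi(p)}a$ is $S_j$, which lies in $J_{j+1}$ for any further step. So (a) follows from Lemma~\ref{lem:jets} with $t=k-1$ and $j+1$ steps.

For (b), pass to the quotient of $\g$ by the central ideal $(\h+M)\cap\g_k$. By exactness at level $k-1$, after $(\frac1{k-1}+o(1))d^{k-2}$ steps the tangent space surjects onto $\g/\g_k$. Its codimension in the quotient is then at most $\dim(I\cap\g_k)=O(d^{k-2})$. By \eqref{eq:cheap}, another $o(d^{k-2})$ steps reduce it to zero. Since $\frac1{k-1}<\frac12$, this happens before step $j$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that counting parameters gives the exact dimension of the set of signatures of piecewise linear paths at level three, and at every higher level once the ambient dimension is large. A signature of fixed level $k\ge3$ therefore determines a generic time series with $(1-o(1))d^{k-1}/k$ steps, and no larger constant is possible.

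Some cases of the conjectures of \cite{AFS} lie outside our results. For $k\ge4$ we have not treated small $d\ge3$ or estimated $d_0(k)$. For large $d$, uniqueness at the largest admissible $m$ is not proved when $0<\lambda-md<d-1$. At level three and small $d$, our uniqueness range stops about $2d/3$ steps short of the conjectured one. Polynomial paths are not compositions of flows of this kind and would need a different argument. Finally, our results concern exact data, and it would be useful to know how the conditioning of the inverse map behaves as $m$ approaches $\lambda/d$.

\end{document}
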